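# Sharp margin thresholds for separation via polyhedral conic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many polyhedral conic functions an efficient algorithm needs in order to separate two finite sets by a pointwise minimum, when one such function with an unknown vertex is known to suffice. Suppose that each set has at most $N$ points, that both lie in a Euclidean ball of radius $R$, and that the unknown function has $l_1$ coefficient one and margin $\theta$. Put $\beta=\theta\sqrt6/(R\sqrt{\ln N})$. For fixed $K$, fixed $\beta>1+1/K$ and large $N$, one linear program followed by randomized rounding finds $K$ separating functions. Each of these thresholds is sharp: when the dimension is part of the input, no polynomial-time algorithm can guarantee $K$ functions for a fixed $\beta<1+1/K$ unless NP = RP. Under the same assumption, even $N^{(1-\beta)^2-\varepsilon}$ functions cannot be guaranteed for a fixed $\beta<1$. The lower bounds already hold for sets separated by one $l_1$ ball. We also find the thresholds for sums of convex polyhedral conic functions, and obtain a classifier with a vanishing test error for bounded distributions that one convex polyhedral conic function separates with a positive margin.

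*Keywords:* Separability; Polyhedral conic functions; Randomized rounding; Hardness of approximation; Classification

## 1. Introduction

Let $A$ and $B$ be nonempty finite sets in $\mathbb R^n$ which we wish to separate by a simple function. For hyperplanes this is a linear programming (LP) problem [1]. Megiddo [2] showed that it becomes NP-complete for two hyperplanes. Astorino and Gaudioso [3] and Bagirov [4] developed optimization methods for polyhedral and max–min separation.

Gasimov and Ozturk [5] introduced polyhedral conic functions (PCFs), which add a multiple of the $l_1$ distance from a vertex to an affine function. Their algorithm separates arbitrary disjoint finite sets by the minimum of at most $|A|$ PCFs, with vertices taken from $A$. They pointed out two difficulties. The number of functions depends strongly on the vertices, but treating a vertex as a variable makes the subproblem nonlinear. Also, the resulting classifier may over-fit. Later methods choose vertices by clustering [6], minimize a nonconvex error function incrementally [7], or revise the algorithm to improve generalization [8]. Cevikalp and Triggs [9] applied PCFs to object detection. We know of no earlier result that determines how few PCFs an efficient algorithm can guarantee, even when one is enough.

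The closest complexity results concern other classes. Khot and Saket [10] proved hardness of learning an intersection of two half-spaces by a constant number of half-spaces. Gottlieb *et al.* [11] gave algorithms and inapproximability results for polyhedra with a margin. Eiben *et al.* [12] showed that separating binary data by a ball with a binary centre is NP-complete. Charikar, Newman and Nikolov [13] proved hardness of discrepancy minimization that is tight up to a constant factor.

In this paper we determine what polynomial-time vertex selection can guarantee when a single convex PCF separates the sets with a margin. The answer, shown in table 1, depends on the normalized margin $\beta$ of Definition 2.2. The algorithm and the lower bound have the same thresholds, including their constants.

**Table 1.** Least number of PCFs that can be guaranteed in randomized polynomial time, for fixed $\beta$, large $N=\max\{|A|,|B|\}$ and unrestricted dimension, assuming NP ≠ RP.

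| Normalized margin | Number of PCFs |
|---|---|
| $\beta>2$ | $1$ |
| $3/2<\beta<2$ | $2$ |
| $1+1/K<\beta<1+1/(K-1)$ | $K$ |
| $0<\beta<1$ | more than $N^{(1-\beta)^2-\varepsilon}$, for every $\varepsilon>0$ |

The algorithm replaces each coordinate of the vertex by a probability distribution, which makes the problem linear. It then applies randomized rounding [14] in the form known in signal processing as subtractive dithering [15]. The linear part of the PCF subtracts the dither. The lower bound starts from Håstad's theorem on linear equations [16], and uses the graph test and direct sum ideas of [17–19]. Its geometric ingredient is a sharp variance inequality for PCFs, Lemma 3.1.

Section 2 states the main theorem and presents the algorithm. Section 3 proves the lower bounds. Section 4 gives an application to classification, and section 5 concludes.

## 2. The margin and the separating algorithm

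Following [5], a PCF is a function

$$g_{(w,\xi,\gamma,a)}(x)=w'(x-a)+\xi\|x-a\|_1-\gamma,\qquad w,a\in\mathbb R^n,\quad \xi,\gamma\in\mathbb R.$$

We call $a$ its vertex. Functions $g_1,\dots,g_K$ *separate* $A$ and $B$ if $\min_k g_k$ is negative on $A$ and positive on $B$. Input points are rational, and we write $m=|A|$, $p=|B|$ and $N=\max\{m,p\}$.

**Definition 2.1** *The class $\mathcal F_S$ consists of the sums of $S$ PCFs whose coefficients $\xi$ are all nonnegative or all nonpositive. In particular, $\mathcal F_1$ is the class of all PCFs.*

**Definition 2.2** *The pair $(A,B)$ has margin $\theta>0$ if some PCF with $\xi=1$ is at most $-\theta$ on $A$ and at least $\theta$ on $B$. It has normalized margin $\beta$ if, in addition, $A\cup B$ lies in a Euclidean ball of radius $R$ and*

$$\theta\ge\beta R\sqrt{(\ln N)/6}.$$

Table 1 is the case $S=1$ of our main theorem.

**THEOREM 2.3** *Fix positive integers $K,S$ and a number $\beta>0$. Consider pairs of normalized margin $\beta$, with $N$ sufficiently large and with the dimension as part of the input.*

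(i) *If $S\beta>1+1/K$, then $K$ separating functions from $\mathcal F_S$ can be found in expected polynomial time.*

(ii) *If $S\beta<1+1/K$, then no randomized polynomial-time algorithm finds at most $K$ separating functions from $\mathcal F_S$ with probability at least $1/2$ for every such pair, unless NP = RP.*

(iii) *If $S\beta<1$ and $\varepsilon>0$, the conclusion of (ii) holds with $N^{(1-S\beta)^2-\varepsilon}$ in place of $K$.*

*Parts (ii) and (iii) hold even if the margin is attained by a function $\|x-a\|_1-\gamma$.*

### 2.1 Dithered PCF algorithm

Let $T_i$ be the set of $i$th coordinates of the points of $A\cup B$. We write $\{y\}$ for the fractional part of a number $y$.

*Initialization Step:* If an affine function separates $A$ and $B$, return it.

*Step 1:* With

$$f(x)=w'x+\sum_{i=1}^n\sum_{t\in T_i}\mu_{it}|x_i-t|-\gamma,$$

solve the following LP in $w,\gamma,\mu,\theta$:

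$$\max\theta\quad\text{subject to}\quad f\le-\theta\text{ on }A,\quad f\ge\theta\text{ on }B,\quad \mu_{it}\ge0,\quad\sum_{t\in T_i}\mu_{it}=1.\tag{1}$$

Put $F_i(t)=\sum_{t'\le t}\mu_{it'}$. Let $\Lambda$ be a common denominator of the $\mu_{it}$ that is divisible by $KS$.

*Step 2:* Choose $v_1,\dots,v_n$ independently and uniformly among the numbers $(j+\frac12)/\Lambda$, $0\le j<\Lambda$. For $0\le l<KS$ put

$$v_i^l=\Big\{v_i+\frac l{KS}\Big\},\qquad a_i^l=\min\{t\in T_i:F_i(t)\ge v_i^l\},\qquad w_i^l=w_i+2v_i^l-1.$$

For $k=1,\dots,K$ define

$$G_k=\frac1S\sum_{l\equiv k\ (\mathrm{mod}\ K)}g_{(w^l,1,0,a^l)},\qquad g_k=G_k-\min_{x\in B}G_k(x).$$

*Step 3:* Let $d=-\max_{x\in A}\min_kg_k(x)$. If $d\le0$, go to Step 2. Otherwise return $g_1+d/2,\dots,g_K+d/2$.

The returned functions belong to $\mathcal F_S$ and separate the sets. Problem (1) is bounded, because the convex hulls of $A$ and $B$ meet whenever Step 1 is reached. The algorithm needs to know neither the margin nor the radius.

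**LEMMA 2.4** *Let $G$ be one of the $G_k$, with $L=S$, or their average, with $L=KS$. For $c\in\mathbb R^n$ put $e_G(x)=(G-f)(x)-(G-f)(c)$. If $\|x-c\|_2\le R$ and $s>0$, then each of the events $e_G(x)\ge s$ and $e_G(x)\le-s$ has probability at most $\exp(-3L^2s^2/(2R^2))$.*

*Proof* Put $\operatorname{saw}(y)=2\{y\}-1$. At $x_i=t\notin T_i$, the $i$th partial derivative of $g_{(w^l,1,0,a^l)}-f$ is

$$2\big(v_i^l-F_i(t)+\mathbf 1[F_i(t)\ge v_i^l]\big)-1=\operatorname{saw}(v_i^l-F_i(t)).$$

Hermite's identity gives $\sum_{j=0}^{L-1}\operatorname{saw}(y+j/L)=\operatorname{saw}(Ly)$. The corresponding derivative of $G-f$ is therefore $U_i(t)/L$, where $U_i(t)$ depends only on $v_i$ and is uniform on the midpoints of an equal partition of $[-1,1]$. By convexity,

$$\mathbb E e^{yU_i(t)}\le\frac{\sinh y}{y}\le e^{y^2/6}.$$

Now $e_G(x)=L^{-1}\sum_i\int_{c_i}^{x_i}U_i(t)\,dt$. Jensen's inequality for each integral and independence give $\mathbb Ee^{ye_G(x)}\le\exp(y^2R^2/(6L^2))$. Apply Markov's inequality with $y=\pm3L^2s/R^2$. ■

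**THEOREM 2.5** *Suppose that $A\cup B$ lies in a Euclidean ball of radius $R$ and that $(A,B)$ has margin*

$$\theta\ge\frac{R}{S\sqrt6}\Big(\sqrt{\ln(4Kp)}+\frac1K\sqrt{\ln(4m)}\Big).\tag{2}$$

*Then each pass through Steps 2 and 3 succeeds with probability at least $1/2$.*

*Proof* Let $a$ be the vertex of a PCF attaining the margin. On $T_i$, the function $|\cdot-a_i|$ is, up to a constant, a convex combination of the functions $|\cdot-t|$ for the one or two elements $t\in T_i$ adjacent to $a_i$. Hence the value of (1) is at least $\theta$.

Apply Lemma 2.4 with $c$ the centre of the ball. With probability at least $1/2$,

$$e_{G_k}(x)>-\frac RS\sqrt{\tfrac23\ln(4Kp)}\quad(x\in B,\ k\le K),$$

$$\frac1K\sum_ke_{G_k}(x)<\frac R{KS}\sqrt{\tfrac23\ln(4m)}\quad(x\in A).$$

In that event (2) gives $K^{-1}\sum_kg_k<0$ on $A$. Hence $\min_kg_k<0$ on $A$. ■

If $S\beta>1+1/K$, then (2) holds for all large $N$. This proves Theorem 2.3(i).

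**Example 2.6** For data in $[0,1]^n$ we may take $R=\sqrt n/2$. A single PCF is then found whenever $\theta\ge\sqrt{n\ln(4N)/6}$. For $n=10^4$ and $N=10^6$ a margin of $160$ suffices, while the $l_1$ diameter of the cube is $10^4$.

## 3. Optimality of the thresholds

We construct points from many small groups of coordinates, called cells. The data in a cell call for slopes that range evenly over $[-1,1]$, whereas a PCF has only two slopes in each coordinate. The resulting errors can be cancelled across cells if a given system of linear equations is almost satisfiable. If the system is far from satisfiable, they accumulate like the rounding errors of section 2.

Fix $\beta'>\beta$. For part (ii) require $S\beta'<1+1/K$. For part (iii) take $K=1$ and require

$$\rho:=1-S\beta'>0,\qquad\rho^2>(1-S\beta)^2-\varepsilon/2.$$

We then choose constants

$$\delta,\ q,\ W,\ \tau,\ D,\ \eta,\ \eta',\ T$$

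in this order. The Greek letters are small positive rationals, the others are large integers, and $q$ is an odd prime. Each may depend on its predecessors, but none depends on the system of equations. Constants in $O(\delta)$ depend only on $K,S,\beta,\beta'$.

### 3.1 A single cell

Identify $\mathbb Z_q$ with $\{1,\dots,q\}$. For $1\le u\le q$ put

$$x_u=q^u,\qquad f_u=\frac1q\sum_{s=1}^q(|x_u-x_s|-x_s),\qquad Y=2q^q.$$

The summand is $-x_u$ for $s\ge u$ and $x_u-2x_s$ for $s<u$. Therefore

$$|f_u|\le x_u\le Y/2,\qquad f_u/x_u=-1+2u/q+O(1/q).\tag{3}$$

A cell has a *type* $u$ and a *shift* $s\in\mathbb Z_q$. Under the distribution $\pi$, the type is drawn from table 2 and the shift is independent and uniform.

**Table 2.** Types of a cell.

| Type $u$ | $(x_u,y_u,z_u)$ | Probability |
|---|---|---|
| $1,\dots,q$ | $(q^u,\ Y,\ Y+f_u)$ | $1/(qx_u^2)$ |
| $*$ | $(0,\ Y,\ Y-1)$ | $1/q$ |
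| three control types | $(0,0,0)$, $(0,2Y,2Y)$, $(0,-Y,Y)$ | $1/q$ each |
| $0$ | $(0,\ Y,\ Y)$ | the remainder, at least $1-5/q$ |

Note that $\mathbb E_\pi x_u^2=1$. The distribution $\pi^+$ is obtained by moving probability $\tau$ from type $0$ to type $*$, and $\pi^-$ by moving it in the opposite direction.

A *cell function* has the form

$$\varphi(u,s)=h_s(x_u)+\psi(y_u)+\chi(z_u),$$

where $h_s,\psi,\chi$ are piecewise linear functions on $\mathbb R$ such that:

- they are all convex or all concave;
- each $h_s$ has at most $S$ breakpoints and $h_s(0)=0$;
- the total change of slope is the same number $2\xi$ for $\psi$ and for every $h_s$.

Let $\sigma(\cdot)$ denote standard deviation under $\pi$, and put $\lambda(\varphi)=\chi(Y-1)-\chi(Y)$. Then

$$\mathbb E_{\pi^+}\varphi-\mathbb E_{\pi^-}\varphi=2\tau\lambda(\varphi).\tag{4}$$

**LEMMA 3.1** *If $q$ is large enough, then for $1\le j\le K$ and all cell functions $\varphi_1,\dots,\varphi_j$,*

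$$\Big(1+\frac1j\Big)\sum_k\lambda(\varphi_k)\le(1+\delta)\sqrt3\,S\Big(\sum_k\sigma(\varphi_k)+\sigma\Big(\sum_k\varphi_k\Big)\Big).\tag{5}$$

*Proof* Implied constants in this proof depend only on $K$ and $S$. If a function $\varphi$ has the constant value $\varphi_0$ on type $0$, comparison of two independent copies gives

$$\sigma(\varphi)^2\ge(1-5/q)\,\mathbb E_\pi(\varphi-\varphi_0)^2.\tag{6}$$

*The control types.* Consider one cell function, and write $\lambda=\lambda(\varphi)$ and $d=\sigma(\varphi)/q$. By (6), its values on the control types differ from $\varphi_0$ by at most $\sqrt{2q}\,\sigma(\varphi)\le dY$. The second differences of $\psi$ and $\chi$ at the points $0,Y,2Y$ have the same sign. Each is therefore at most $2dY$ in absolute value.

By convexity or concavity, $\chi$ is within $2dY$ of its chord on $[0,2Y]$. Its slopes on $[Y/2,3Y/2]$ are then within $4d$ of the slope of that chord. Its mean slope on $[Y-1,Y]$ is $-\lambda$. Thus the chord slope and all these slopes are $-\lambda+O(d)$.

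The first two control types now show that the mean slope of $\psi$ is $\lambda+O(d)$ on $[0,2Y]$, and hence on $[0,Y]$. The third shows that it is $O(d)$ on $[-Y,Y]$. It is therefore $-\lambda+O(d)$ on $[-Y,0]$. The difference $2\lambda+O(d)$ between the mean slopes on $[0,Y]$ and $[-Y,0]$ lies between $0$ and $2\xi$.

Call $\varphi$ *active* if $\lambda>\sigma(\varphi)/\sqrt q$. In that case $d<\lambda/\sqrt q$, and with (3) we obtain

$$\xi\ge(1-O(q^{-1/2}))\lambda>0,\tag{7}$$

$$\varphi(u,s)-\varphi_0=h_s(x_u)-\lambda x_u\big(-1+2u/q+O(q^{-1/2})\big),\qquad1\le u\le q.\tag{8}$$

*The variance of an active sum.* Let $\varphi$ be a nonempty sum of at most $i\le K$ active functions, and put $L=iS$. We claim that

$$\sigma(\varphi)\ge(1-O(q^{-1/2}))\frac{\lambda(\varphi)}{\sqrt3\,L}.\tag{9}$$

Relations (7) and (8) are preserved under summation. Scale so that $\lambda(\varphi)=1$, and fix $s$. The function $h_s$ has at most $L+1$ linear pieces. Its extreme slopes differ by at least $2-O(q^{-1/2})$.

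For $0\le y\le1$, call $u$ *close* if

$$\epsilon_u:=|h_s(x_u)/x_u-(-1+2u/q)|\le y.$$

Suppose that $u<u'$ are close and that $x_u,x_{u'}$ lie on the same linear piece. Since $x_{u'}\ge qx_u$, the slope of that piece is $h_s(x_{u'})/x_{u'}+O(1/q)$. Thus for all but $L+1$ close indices, the number $-1+2u/q$ is within $y+O(1/q)$ of a slope.

The neighbourhoods of the two extreme slopes together cover length at most $2y+O(q^{-1/2})$ in $[-1,1]$, because of the distance between these slopes. Each other slope covers at most $2y+O(1/q)$. The proportion of close indices is consequently at most $Ly+O(q^{-1/2})$. It follows that

$$\frac1q\sum_{u=1}^q\epsilon_u^2\ge\int_0^{1/L}2y(1-Ly)\,dy-O(q^{-1/2})=\frac1{3L^2}-O(q^{-1/2}).$$

Type $u$ has probability $1/(qx_u^2)$. Hence (6), (8) and the triangle inequality in $L_2$ give (9).

*The general case.* Let $\Sigma$ be the expression in the last parentheses of (5). Removing the inactive functions does not increase $\Sigma$, by the triangle inequality. Apply (9) to each active function and to their sum:

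$$\Sigma\ge(1-O(q^{-1/2}))\frac{1+1/j}{\sqrt3\,S}\sum_{k\text{ active}}\lambda(\varphi_k).$$

The inactive functions contribute at most $\Sigma/\sqrt q$ to $\sum_k\lambda(\varphi_k)$. This proves (5) for large $q$. ■

For a distribution $P$ and $\nu\ne0$ define

$$M_\nu^P(\varphi)=\nu^{-1}\ln\mathbb E_Pe^{\nu\varphi}.$$

This quantity is nondecreasing in $\nu$, tends to $\mathbb E_P\varphi$ as $\nu\to0$, and is additive over independent summands. Write KL for relative entropy. For $\nu>0$ the Gibbs variational formula states that

$$M_\nu^P(\varphi)=\max_{P'}\Big(\mathbb E_{P'}\varphi-\frac{\mathrm{KL}(P'\|P)}\nu\Big),\qquad M_{-\nu}^P(\varphi)=\min_{P'}\Big(\mathbb E_{P'}\varphi+\frac{\mathrm{KL}(P'\|P)}\nu\Big).\tag{10}$$

Put $\kappa=6(1+\delta)^3S^2\tau^2$.

**LEMMA 3.2** (a) *If $\tau$ is small enough, then for all $\mu,\nu>0$ and every convex combination $\bar\varphi=\sum_{k=1}^Kc_k\varphi_k$ of cell functions,*

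$$\sum_kc_kM_{-\nu}^{\pi^+}(\varphi_k)\le M_\mu^{\pi^-}(\bar\varphi)+\Big(\frac1\mu+\frac1\nu\Big)\frac\kappa{(1+1/K)^2}.$$

(b) *Given $0<\mu<\nu\le1$, if $\tau$ is small enough, every cell function satisfies*

$$M_{-\nu}^{\pi^+}(\varphi)\le M_{-\mu}^{\pi^-}(\varphi)+\frac\kappa{\nu-\mu}.$$

*Proof* (a) Put $e(\varphi)=(\varphi-\mathbb E_\pi\varphi)/\sigma(\varphi)$, with $e(\varphi)=0$ for constant $\varphi$. These functions are bounded in terms of $q$ alone. Let $d=2\sqrt3S(1+\delta)/(1+1/K)$. For small $\tau$,

$$\pi^+-\tau d\,e(\varphi_k)\pi\qquad\text{and}\qquad\pi^-+\tau d\,e(\bar\varphi)\pi$$

are probability distributions. By Taylor expansion, their relative entropies with respect to $\pi^+$ and $\pi^-$, respectively, are at most $(1+\delta)\tau^2d^2/2=\kappa/(1+1/K)^2$. Use them in (10). By (4), the difference of the resulting means is

$$2\tau\sum_k\lambda(c_k\varphi_k)-\tau d\Big(\sum_k\sigma(c_k\varphi_k)+\sigma(\bar\varphi)\Big),$$

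which is nonpositive by (5).

(b) Choose a small $\omega>0$, and suppose first that $\max\varphi-\min\varphi\le\omega$. For $0\le y\le1$, the second derivative of $\ln\mathbb E_{\pi^\pm}e^{-y\varphi}$ is the variance of $\varphi$ under a distribution with density $1+O(\omega+q\tau)$ relative to $\pi$. For small $\omega$ and $\tau$, Taylor's formula gives

$$M_{-\nu}^{\pi^+}(\varphi)-M_{-\mu}^{\pi^-}(\varphi)\le2\tau\lambda(\varphi)-\frac{(\nu-\mu)\sigma(\varphi)^2}{2(1+\delta)}.$$

By (5) with $j=1$, we have $\lambda(\varphi)\le(1+\delta)\sqrt3S\sigma(\varphi)$. Maximizing over $\sigma(\varphi)$ gives the bound $\kappa/(\nu-\mu)$.

In the remaining case, $e^{-(\varphi-\min\varphi)}$ lies in the compact set of nonnegative vectors with maximum $1$ and minimum at most $e^{-\omega}$. Power means of such vectors are strictly increasing in the exponent. Hence $M_{-\mu}^\pi(\varphi)-M_{-\nu}^\pi(\varphi)$ is bounded below by a positive constant independent of $\varphi$ and $\tau$. Replacing $\pi$ by $\pi^\pm$ changes each term by $O(q\tau/\mu)$. The assertion follows for small $\tau$. ■

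### 3.2 Linear equations

We use the following theorem of Håstad [16]; see also [19, Theorem 1.1]. *For every prime $q$ and every $\zeta>0$, it is NP-hard to distinguish between the following two cases for a system of equations $\mathsf x+\mathsf y+\mathsf z=b$ over $\mathbb Z_q$, each in three distinct variables:*

- *YES: some assignment satisfies at least a fraction $1-\zeta$ of the equations;*
- *NO: every assignment satisfies at most a fraction $1/q+\zeta$.*

Let $I$ be the number of equations, which we may assume to be large. Put $r=D^2$ and $\zeta=\eta'/(18q^2r)$. Let $C\subset\mathbb Z_q^r$ be the set of $D\times D$ arrays of the form $(c_j+c'_k)_{j,k}$, so that $|C|\le q^{2D}$.

The next lemma is a variant of the constructions in [17–19]. We prove it in the form that we need.

**LEMMA 3.3** *From the system one can construct in polynomial time a set $V$ with $|V|\le(3I)^{2D}$ and a distribution of pairs $(v,b)\in V^r\times\mathbb Z_q^r$, with atoms of size at least $(6I)^{-r}$, having the following properties.*

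(a) *In the YES case there is a map $L:V\to\mathbb Z_q$ such that $(L(v_i)-b_i)_{i\le r}\in C$ with probability at least $1-\eta'$.*

(b) *In the NO case, for all complex functions $\Phi_i$ of modulus at most one, $\mathbb E\prod_i\Phi_i(v_i,b_i)$ changes by at most $\eta'$ when $b$ is replaced by an independent uniform vector.*

*Proof* For each $(j,k)\in\{1,\dots,D\}^2$ independently choose a random equation $\mathsf x_{jk}+\mathsf y_{jk}+\mathsf z_{jk}=b_{jk}$, with its variables in random order. Let $V$ be the set of $(2D-1)$-tuples of variables, and put

$$v_{jk}=\big(\mathsf z_{jk},\ (\mathsf x_{jk'})_{k'\ne k},\ (\mathsf y_{j'k})_{j'\ne j}\big).$$

(a) Given a good assignment, let $L(v)$ be the value of the first entry of $v$ minus the sum of the other values. With probability at least $1-r\zeta$ all the chosen equations hold. In that event

$$L(v_{jk})-b_{jk}=-\sum_{k'}\mathsf x_{jk'}-\sum_{j'}\mathsf y_{j'k},$$

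and this array lies in $C$.

(b) Let $\omega\ne1$ be a $q$th root of unity. Over one random equation define the symmetric trilinear form

$$\Theta(\phi_1,\phi_2,\phi_3)=\mathbb E\,\omega^{-b}\phi_1(\mathsf x)\phi_2(\mathsf y)\phi_3(\mathsf z).$$

Given $|\phi|\le1$, independently assign to each variable $\mathsf x$ the value $c$ with probability $(1+\operatorname{Re}(\phi(\mathsf x)\omega^{-c}))/q$. Since $q$ is odd, Fourier expansion shows that the expected fraction of satisfied equations is $1/q+\operatorname{Re}\Theta(\phi,\phi,\phi)/(4q)$. Multiplying $\phi$ by a unit scalar, we get $|\Theta(\phi,\phi,\phi)|\le4q\zeta$. Polarization costs a factor $3^3/3!$, so $|\Theta(\phi_1,\phi_2,\phi_3)|\le18q\zeta$ whenever all $|\phi_i|\le1$.

Replace the entries of $b$ by uniform ones, one at a time. When replacing $b_{jk}$, fix all the other equations and all the other entries of $b$. No tuple $v_i$ uses two of the three positions of equation $(j,k)$. The product therefore has the form $\phi_1(\mathsf x_{jk})\phi_2(\mathsf y_{jk})\Phi_{jk}(\mathsf z_{jk},b_{jk})$. Expand the last factor in characters of $b_{jk}$. The replacement removes $q-1$ terms, each of modulus at most $18q\zeta$. The total change is at most $18q^2r\zeta=\eta'$. ■

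### 3.3 Construction of the sets

Put $\Delta(u,s)=|x_u-x_s|-x_s-f_u$ for $1\le u\le q$, and $\Delta(u,s)=0$ for the other types. Then $|\Delta|\le Y$, and $\Delta(u,\cdot)$ has mean zero.

For large $D$, every vector of types $u=(u_1,\dots,u_r)$ admits a vector $o(u)\in\mathbb Z_q^r$ such that

$$\Big|\sum_{i=1}^r\Delta(u_i,o_i(u)+c_i)\Big|\le\delta\tau r\qquad\text{for all }c\in C.\tag{11}$$

Indeed, by Hoeffding's inequality a uniform vector fails with probability at most $2q^{2D}\exp(-\delta^2\tau^2D^2/(2Y^2))<1$. The vectors $o(u)$ form a table of constant size. We also take $D$ so large that $\delta r\kappa\ge1$.

A *block* consists of $r$ cells. Cell $i$ has one coordinate for each element of $V\times\mathbb Z_q$, and two groups of $W=\lceil8Y^2/\delta\rceil$ auxiliary coordinates. Vectors $(v,u,s)$ of length $r$ determine a point of the block. In cell $i$ this point has:

- the entry $x_{u_i}$ in coordinate $(v_i,s_i)$;
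- the entry $y_{u_i}/W$ throughout the first auxiliary group;
- the entry $z_{u_i}/W$ throughout the second auxiliary group;
- zero in all other coordinates.

Define distributions $P^\pm$ on the triples $(v,u,s)$ as follows. Draw $(v,b)$ from Lemma 3.3, and draw the types independently as in $\pi^\pm$. With probability $1-\eta$ put $s=o(u)-b$. With probability $\eta$ choose $s$ uniformly.

These two distributions have the same support, and $P^-\le2^rP^+$. Their atoms are at least $e^{-\ell}$, where $\ell=O(\ln I)$ with a constant independent of $T$.

Put $t=\lceil T\ln I\rceil$ and $\alpha=6r\tau^2/\beta'^2$. Choose an integer $N$ with $|\ln N-\alpha t|\le1$. A point of $\mathbb R^n$ consists of $t$ blocks, so that $n=tr(q|V|+2W)$. Let $A$ consist of $N$ independent samples from $(P^-)^t$, and $B$ of $N$ independent samples from $(P^+)^t$. The construction takes time polynomial in $I$.

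Below, "with high probability" refers to $I\to\infty$. A point determines the types of its cells, so its probability is at most $(1-1/q)^{rt}$. For small $\tau$ this is at most $N^{-3}$. All $2N$ points are therefore distinct with high probability.

**LEMMA 3.4** *In the YES case, with high probability, $(A,B)$ has normalized margin $\beta$, attained by a function $\|x-a\|_1-\gamma$.*

*Proof* In every cell, give $a$ the entry $x_{L(v)+s}$ in coordinate $(v,s)$, zero in the first auxiliary group, and $2Y/W$ in the second. By table 2, a cell with data $(v_i,u_i,s_i)$ contributes

$$\Delta(u_i,L(v_i)+s_i)+\mathbf 1[u_i=*]$$

to $\|x-a\|_1-\|a\|_1$. Put $J=rt$, and recall that $\ln N=6\tau^2J/\beta'^2+O(1)$. For one sampled point, each of the following statements fails with probability at most $N^{-2}$.

1. *The number of cells of type $*$ is within $\delta\tau J$ of $(1/q\pm\tau)J$.* Chernoff's inequality bounds the failure probability by $2\exp(-q\delta^2\tau^2J/6)$, which suffices for large $q$.

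2. *The sum of the terms $\Delta$ has modulus at most $2\delta\tau J$.* By Lemma 3.3(a) and (11), a block contributes at most $\delta\tau r$ in modulus, except with probability $\eta+\eta'\le2\eta$. It always contributes at most $rY$. The probability of more than $\delta\tau t/Y$ exceptional blocks is at most $2^t(2\eta)^{\delta\tau t/Y}$, which suffices for small $\eta$.

3. *$\|x\|_2^2\le(1+2\delta)J$.* The cells make independent contributions, bounded in terms of $q$, with mean at most $1+8Y^2/W\le1+\delta$. Hoeffding's inequality gives a bound $e^{-cJ}$ with $c=c(q,\delta)>0$, which suffices for small $\tau$.

With high probability these statements hold for all the points. Take $\gamma=\|a\|_1+J/q$. We obtain margin $(1-3\delta)\tau J$ and radius $\sqrt{(1+2\delta)J}$. The normalized margin is $(1-O(\delta))\beta'\ge\beta$. ■

Every member of $\mathcal F_S$ is a sum of functions of single coordinates, and hence a sum of $t$ functions of single blocks. Call these summands, with arbitrary constants added, *block functions*. Once $v$ is fixed, a block function is a sum of $r$ cell functions. In particular, the first auxiliary group produces a function $\psi$ with total slope change $W\cdot2\xi/W=2\xi$, where $\xi$ is the sum of the $S$ coefficients.

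**LEMMA 3.5** *In the NO case there is $H=(1+O(\delta))(S\beta')^2\alpha$ such that, for all $\mu>0$ and every convex combination $\bar g=\sum_{k=1}^Kc_kg_k$ of block functions,*

$$\sum_kc_kM_{-1}^{P^+}(g_k)\le M_\mu^{P^-}(\bar g)+\Big(1+\frac1\mu\Big)\frac H{(1+1/K)^2}.\tag{12}$$

*In the setting of part (iii), every block function also satisfies*

$$M_{-1}^{P^+}(g)\le M_{-\rho}^{P^-}(g)+\frac H{1-\rho}.\tag{13}$$

*Proof* Let $\tilde P^\pm$ be defined like $P^\pm$, but with $s$ always uniform. Under $\tilde P^\pm$ the cells are independent given $v$. Both inequalities of Lemma 3.2 therefore hold for block functions conditionally on $v$, with $r\kappa$ in place of $\kappa$.

They also hold without conditioning. To see this, use $M_\nu(g)=M_\nu(M_\nu(g\mid v))$. For (a), the outer means satisfy $M_{-\nu}\le\mathbb E\le M_\mu$. For (b), they satisfy $M_{-\nu}\le M_{-\mu}$.

It remains to pass from $\tilde P^\pm$ to $P^\pm$. Fix a sign, and let $(P_1,P_2)$ be the pair $(P^\pm,\tilde P^\pm)$ in either order. Then $P_1\le\Gamma P_2$ with $\Gamma=\max\{q^r,1/\eta\}$. For a real function $X=\sum_iX_i(v_i,u_i,s_i)$ put

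$$F(z)=\mathbb E_{P_1}e^{zX}-\mathbb E_{P_2}e^{zX}.$$

On the imaginary axis, Lemma 3.3(b), applied for each fixed $u$, gives $|F|\le\eta'$. On the line $\operatorname{Re}z=1$ we have $|F|\le(1+\Gamma)\mathbb E_{P_2}e^X$.

Put $\nu=1-\delta$, and choose $\eta'$ so that $(\eta')^\delta(1+\Gamma)\le1$. Hadamard's three lines theorem gives $|F(\nu)|\le(\mathbb E_{P_2}e^X)^\nu$. With Jensen's inequality this yields

$$\mathbb E_{P_1}e^{\nu X}\le2(\mathbb E_{P_2}e^X)^\nu.$$

Taking $X=-g$, $X=\mu\bar g$ and $X=-\rho g/\nu$, we obtain

$$M_{-1}^{P^+}(g)\le M_{-\nu}^{\tilde P^+}(g)+\frac{\ln2}\nu,$$

$$M_{\nu\mu}^{\tilde P^-}(\bar g)\le M_\mu^{P^-}(\bar g)+\frac{\ln2}{\nu\mu},\qquad M_{-\rho/\nu}^{\tilde P^-}(g)\le M_{-\rho}^{P^-}(g)+\frac{\ln2}\rho.$$

Combine these with the inequalities for $\tilde P^\pm$. The error terms in (12) and (13) are, respectively,

$$\frac{1+1/\mu}\nu\Big(\frac{r\kappa}{(1+1/K)^2}+\ln2\Big)\qquad\text{and}\qquad\frac{r\kappa}{\nu-\rho/\nu}+\frac{\ln2}\nu+\frac{\ln2}\rho.$$

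The result follows from $\delta r\kappa\ge1$ and $r\kappa=(1+\delta)^3(S\beta')^2\alpha$. ■

### 3.4 Two auxiliary estimates

The first estimate is a Cramér-type bound. It must hold uniformly, because the coefficients of the competing PCFs are unrestricted.

**LEMMA 3.6** *Let $P,Q$ be distributions on the same finite set, with all atoms at least $e^{-\ell}$, where $\ell\ge1$, and with $P\le\Gamma Q$. On the $t$-fold product, call a sum $X=\sum_jX_j$ of functions of the individual factors normalized if $\mathbb E_Qe^{-X_j}=1$ for every $j$. Fix $h>0$ and $a>3\epsilon>0$. Suppose that $t/\ell$ is large enough in terms of $a,h,\epsilon,\Gamma,K$.*

(a) *Let $G=\sum_jG_j$ satisfy $0<Q^t(G\le0)\le e^{-at}$. There are $c>0$ and constants $c_j$ such that $X=\sum_j(cG_j+c_j)$ is normalized, and $G\le0$ implies $X\le-(a-3\epsilon)t$.*

(b) *Let $X^1,\dots,X^K$ be normalized. Suppose that for all $j$ and all $\mu_1,\dots,\mu_K\ge0$,*

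$$\ln\mathbb E_P\exp\Big(\sum_k\mu_kX_j^k\Big)\ge-h\Big(1+\sum_k\mu_k\Big).$$

*Then $P^t\big(X^k\ge-(h+\epsilon)t\text{ for all }k\big)\ge e^{-(h+\epsilon)t}$.*

*Proof* Every summand of a normalized sum is at least $-\ell$. Subscripts $+$ and $-$ denote positive and negative parts.

(a) Let $Q_c$ have density proportional to $e^{-cG}$ with respect to $Q^t$. Its relative entropy is continuous in $c$, vanishes at zero, and tends to $-\ln Q^t(G=\min G)\ge at$. Choose $c>0$ for which it equals $(a-2\epsilon)t$. Write the density as $e^{-X}$, with $X$ normalized.

Let $k_j=-\mathbb E_{Q_c}X_j$, so that $\sum_jk_j=(a-2\epsilon)t$. Since $ye^{-y}$ and $y^2e^{-y}$ are at most one for $y\ge0$, the first two moments of $(X_j)_+$ under $Q_c$ are at most one. Hence $\mathbb E_{Q_c}X_j^2\le1+\ell(k_j+1)$, and $\operatorname{Var}_{Q_c}X\le(a+2)\ell t$.

By Chebyshev's inequality, $|X+(a-2\epsilon)t|\le\epsilon t$ with $Q_c$-probability at least $1/2$. Therefore

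$$Q^t\big(X\le-(a-3\epsilon)t\big)\ge\tfrac12e^{-(a-\epsilon)t}>e^{-at}.$$

This event and $\{G\le0\}$ are both sublevel sets of $G$. The one of larger probability contains the other.

(b) For each $j$ there is a distribution $P_j$ with

$$\mathrm{KL}(P_j\|P)\le h,\qquad\mathbb E_{P_j}X_j^k\ge-h\quad(k\le K).$$

Indeed, for convex weights $c_0,\dots,c_K$, formula (10) and the hypothesis give

$$\min_{P'}\Big(c_0\mathrm{KL}(P'\|P)-\sum_{k\ge1}c_k\mathbb E_{P'}X_j^k\Big)\le h.$$

This holds for $c_0>0$, and for $c_0=0$ by continuity. The minimax theorem supplies $P_j$. Since $\mathbb E_Qe^{(X_j^k)_-}\le2$, formula (10) also gives

$$\mathbb E_{P_j}(X_j^k)_-\le c_*:=h+\ln\Gamma+\ln2.$$

Choose a small $\omega>0$ and put $n_0=\lceil\omega^{-4}\rceil$. Take $t/\ell$ so large that $\ell\le\omega^3t$ and $2Kn_0\ell\le\omega t$. Call a factor $j$ *tall for $k$* if $\max X_j^k>\omega^3t$.

For every $k$ with at least $Kn_0$ tall factors, select $n_0$ of them, using disjoint selections for different $k$. In each selected factor replace $P_j$ by a point mass at a maximizer of $X_j^k$. The resulting product distribution $P'$ satisfies $\mathrm{KL}(P'\|P^t)\le(h+\omega)t$.

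If $k$ has a selection, its own selected factors contribute at least $t/\omega$ to $X^k$. The other selected factors contribute at least $-\omega t$. By Markov's inequality, the rest contribute at least $-t/\omega$, except with probability $c_*\omega$. Thus $X^k\ge-\omega t$ outside this exception.

If $k$ has no selection, the factors that are selected or tall for $k$ contribute at least $-\omega t$. In every other factor, scale down the positive part of $X_j^k$, if necessary, so that the mean lies in $[-h,0]$. The new summand has modulus at most $\omega^3t$ and mean modulus at most $2c_*$. The sum of these summands has variance at most $2c_*\omega^3t^2$. Thus $X^k\ge-(h+2\omega)t$, except with probability $2c_*\omega$.

For $2\omega\le\epsilon$, the event $\mathcal E$ in the statement therefore has $P'(\mathcal E)\ge1-2Kc_*\omega$. The entropy inequality

$$P'(\mathcal E)\ln\frac1{P^t(\mathcal E)}\le\mathrm{KL}(P'\|P^t)+\ln2$$

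completes the proof when $\omega$ is small enough. ■

**LEMMA 3.7** *On a set of $Z$ points in $\mathbb R^n$, the class $\mathcal F_S$ has at most $(2Z+1)^{S(3n+2)}$ sign patterns.*

*Proof* Each of the $Sn$ vertex coordinates splits the corresponding data coordinates in at most $Z+1$ ways. Once these splits are fixed, the value at each data point is linear in $S(2n+2)$ parameters: $w$, $\xi$, $\xi a$ and $w'a+\gamma$ for each summand. An arrangement of $Z$ hyperplanes in dimension $d$ has at most $(2Z+1)^d$ faces. ■

### 3.5 Proof of Theorem 2.3(ii) and (iii)

Consider the NO case, and write $P=P^-$ and $Q=P^+$. The common support of $P^t$ and $Q^t$ has at most $e^{\ell t}$ elements. We have $n\le tI^{O(1)}$ with an exponent independent of $T$, while $N\ge I^{\alpha T}/e$. For large $T$, Lemma 3.7 shows that $\mathcal F_S$ has at most $\exp(N^{\delta/2})$ sign patterns on this support.

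Put $a=(1-\delta)\alpha$ and $\epsilon=\delta\alpha$. A set of probability greater than $e^{-at}$ is missed by $N$ samples with probability at most $\exp(-N^\delta/e)$. A union bound gives the following with high probability, simultaneously for all functions in $\mathcal F_S$:

- if $Q^t(g\le0)>e^{-at}$, then $g\le0$ at some point of $B$;
- if $P^t(g_1>0,\dots,g_K>0)>e^{-at}$, then all $g_k$ are positive at some point of $A$.

Take $T$ large enough for Lemma 3.6 as well. For every $g\in\mathcal F_S$ that is positive on $B$, part (a) of that lemma gives a normalized sum $X$ of block functions such that, on the support,

$$g\le0\quad\Longrightarrow\quad X\le-(1-4\delta)\alpha t.\tag{14}$$

If $g$ is positive on the whole support, we take $X=0$.

*Part (ii).* Let $g_1,\dots,g_K\in\mathcal F_S$ be positive on $B$, with corresponding sums $X^1,\dots,X^K$. Normalization means that $M_{-1}^Q(X_j^k)=0$. Thus (12) is the hypothesis of Lemma 3.6(b), with

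$$h=\frac H{(1+1/K)^2}=(1+O(\delta))\Big(\frac{S\beta'}{1+1/K}\Big)^2\alpha<(1-6\delta)\alpha$$

for small $\delta$. With $P^t$-probability greater than $e^{-(1-5\delta)\alpha t}$, all $X^k$ exceed $-(1-5\delta)\alpha t$. By (14), all $g_k$ are then positive. Consequently they are all positive at some point of $A$. No $K$ members of $\mathcal F_S$ separate $A$ and $B$.

*Part (iii).* Let $g\in\mathcal F_S$ be positive on $B$. By (13), $\mathbb E_Pe^{-\rho X_j}\le\exp(\rho H/(1-\rho))$. Here $H=(1+O(\delta))(1-\rho)^2\alpha$. Markov's inequality and (14) give

$$P^t(g\le0)\le\exp\Big(-\rho(1-4\delta)\alpha t+\frac{\rho Ht}{1-\rho}\Big)\le N^{-\rho^2+O(\delta)}.$$

Apply Chernoff's inequality and a union bound over the sign patterns. With high probability, every set $\{g\le0\}$ satisfying this probability bound contains at most $N^{1-\rho^2+O(\delta)}$ points of $A$. Any separation therefore uses at least $N^{\rho^2-O(\delta)}$ functions. For small $\delta$ this exceeds $N^{(1-S\beta)^2-\varepsilon}$.

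Suppose finally that an algorithm excluded by (ii) or (iii) exists. Run it several times on the constructed sets, with its polynomial time limit, and check each output. In the YES case it finds a separation of the required size with probability at least $2/3$, by Lemma 3.4. In the NO case, with high probability no such separation exists. Håstad's theorem gives NP ⊆ BPP, which implies NP = RP. ■

## 4. Application in classification problems

Theorem 2.3 shows that the way in which PCFs are combined matters. Suppose that $\beta=0.8$. Unless NP = RP, no efficient method can guarantee a separating *minimum* of $N^{0.03}$ PCFs. Yet for large $N$ the dithered algorithm finds a separating *sum* of three. In general, taking $K=1$ shows that the threshold for a sum of $S$ convex PCFs is $\beta=2/S$.

Sums also address the over-fitting observed in [5], under the margin assumption. In the next statement $N$ is the total size of the training set.

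**COROLLARY 4.1** *Let labelled points be drawn from a distribution supported in a Euclidean ball of radius $R$. Suppose that, almost surely, one fixed PCF with $\xi=1$ separates the two classes with margin $\theta>0$. Apply the dithered PCF algorithm to $N$ independent examples, with*

$$K=1,\qquad S=\Big\lceil\frac R\theta\sqrt{\tfrac23\ln(4N)}\Big\rceil.$$

*In expected time polynomial in the input size and $S$, it returns a classifier with no training errors. For $0<\delta<1$, with probability at least $1-\delta$, its test error is at most*

$$\frac2N\Big(S(3n+2)\log_2(4N+1)+\log_2\frac2\delta\Big).$$

*Proof* If only one class occurs, a constant function is returned. Otherwise (2) holds and Theorem 2.5 applies.

By the bound of Blumer *et al.* [20], the probability that some consistent hypothesis has error greater than $\epsilon$ is at most $2\Pi(2N)2^{-\epsilon N/2}$. Here $\Pi(Z)$ is the largest number of labellings that the hypothesis class induces on $Z$ points. Insert the estimate of Lemma 3.7. ■

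## 5. Conclusions

For sets separated by one convex PCF with a margin, the vertices can be selected by a single LP and dithered rounding. In the worst case, and unless NP = RP, no polynomial-time method guarantees $K$ functions below the threshold $\beta=1+1/K$ of this algorithm. Below $\beta=1$, the number of functions in a pointwise minimum must grow as a power of the sample size. A bounded number of summands, by contrast, suffices for every fixed $\beta>0$ and large $N$.

We have not decided the boundary cases $S\beta=1+1/K$, and we do not claim that the exponent $(1-S\beta)^2$ is best possible. It also remains to find the corresponding thresholds when the data need several PCFs or contain labelling errors.
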